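# Soft Prototype Layers Determine Their Own Size: Polylogarithmic Collapse at Every Stationary Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft prototype layer assigns $N$ tokens to $K$ prototypes by a softmax over squared distances and moves each prototype toward the centroid of its tokens. Soft $k$-means, EM for Gaussian mixtures and the prototype layer of DDCL-INCRT [1] have this form. The size of the globally optimal bank has been studied closely. Training, however, is only guaranteed to reach a stationary bank.

This paper bounds the size of all stationary banks at once. In any fixed dimension, for arbitrary bounded tokens perturbed by Gaussian noise, with probability tending to one **every stationary bank has at most $(\log N)^{O(1)}$ distinct prototypes**. The bound holds simultaneously for every $K$, every choice of masses and every temperature in a wide range. It applies to saddle points and poor local minima as well as to the optimum.

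Two consequences follow when the masses are learned. With polylogarithmically many prototypes, all sublevel sets of the training loss are connected. A train–prune–grow loop of polylogarithmic size also reaches the same minimal, globally optimal bank from every initialisation.

**Keywords:** competitive learning; EM algorithm; incremental architecture; loss landscape; prototype collapse; self-regularisation

## 1. Introduction

### 1.1 The problem: how many prototypes survive training?

DDCL-INCRT [1] aims at a network whose size is an output of training. Its prototypes are meant to stay apart without regularisation, and its growth is meant to end at a unique minimal structure. Both aims depend on a basic question: if a layer is given many prototypes, how many can remain distinct when training stops?

Coincident prototypes have been familiar since the work on deterministic annealing [2]. On the real line their number can be bounded by counting zeros of a holomorphic function [4]. That argument has no direct analogue in higher dimensions, where the growth of a holomorphic map does not control its number of zeros [13]. In the plane, bounded tokens can indeed support a stationary bank with $N$ distinct prototypes (Remark 1).

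### 1.2 The approach: enclosing the equilibria in complex space

Stationary prototypes are zeros of an explicit entire map $\mathbb C^d\to\mathbb C^d$. If this map is not too small on the boundary of a domain, the theorems of Rouché and Bézout bound its zeros inside. The difficulty is that the map depends on the bank, which depends on the tokens. A suitable domain is therefore needed for every possible bank.

**Large real part.** A few extreme tokens dominate the map. Noise puts them in general position, so they cannot cancel.

**Large imaginary part.** The map behaves like a random Fourier sum. A near-zero on a prescribed real hypersurface imposes $2d$ real conditions on $2d-1$ parameters. Widely separated hypersurfaces give nearly independent conditions, and enough of them outweigh the freedom in choosing the bank.

### 1.3 Contributions

**A uniform count of equilibria.** Theorem 1 bounds the number of equilibria simultaneously over an infinite-dimensional class of token weightings.

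**Collapse at every stationary point.** Theorem 2 gives the polylogarithmic bound on distinct prototypes, together with a version for approximately stationary banks.

**The architecture at convergence.** Theorem 3 proves that the sublevel sets are connected. Theorem 4 shows that growth reaches the optimum while the bank stays small.

**Scope.** The paper is theoretical. The dimension is fixed, and the exponent of $\log N$ is large and has not been optimised. Prototype gradients are taken with the assignments held fixed, which is the convention under which the formula $\nabla_PV=2P\Sigma_q$ of [1] holds. Differentiation through the assignments and trainable nonlinear encoders are not covered.

### 1.4 How to read this paper

Section 2 discusses earlier work. Part I defines the layer, Part II proves the main bound, and Part III derives its consequences. No theorem of [1] is used.

*Table 1. Origin of the main results.*

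| Result | Status | Source |
|---|---|---|
| Residual criterion for global optimality | Inherited | [3] |
| Almost-sure uniqueness of the optimum | Inherited | [8] |
| Uniform count of equilibria | New | Theorem 1 |
| Size bound for all stationary banks, $d\ge2$ | New | Theorem 2 |
| Connected sublevel sets at polylogarithmic size | New | Theorem 3 |
| Growth to the optimum within polylogarithmic size | Extended | [3], Theorem 4 |

## 2. Related Work

### 2.1 Self-regularisation of the global optimum

With learned masses and unlimited size, the optimal bank is the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture. Lindsay [3] showed that $N$ atoms suffice. Polyanskiy and Wu [4] proved the sharp bound $O(\log N)$ for subgaussian mixtures on the line. Polyanskiy and Sellke [5] showed that bounded data do not give bounded support when $d\ge2$.

Jiang [6] obtained polylogarithmic support for a randomly reweighted NPMLE. Han, Shen and Wu [7] established self-regularisation of the NPMLE in all dimensions, and Wang [8] proved its almost-sure uniqueness.

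These results concern the global optimum, for which no improved bound is claimed here. The present theorem requires neither optimality nor stationarity in the masses. To my knowledge, it is the first polylogarithmic bound for arbitrary stationary banks when $d\ge2$.

### 2.2 Stationary points and loss landscapes

Gaussian mixture likelihoods can have bad local maxima [10]. On the line, a suboptimal stationary mixing distribution with free masses has fewer atoms than the optimum [9]. In higher dimensions, over-parametrised gradient EM is known to converge globally for well-separated mixtures [11]. The results below assume no separation and do not require the fitted model to be correct.

Using spare units to connect sublevel sets is a standard idea in neural network theory [12]. What is new in Theorem 3 is that polylogarithmically many prototypes guarantee a spare one.

### 2.3 Counting zeros

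Améndola and Rodriguez [14] prove qualitative finiteness results for the modes of Gaussian mixtures. Taylor truncation followed by Bézout's theorem is an established way to count zeros coarsely; see [15]. The noise model comes from smoothed analysis [16], and the scarcity of extreme points under noise was studied in [17]. Lemma 5 uses Esseen's Fourier method [18].

# Part I: The Prototype Layer

## 3. Setup and Notation

### Table of assumptions

The following assumptions hold throughout. The exponent $C(d)$ depends only on $d$.

| Assumption | Statement |
|---|---|
| (A1) | $z_n=a_n+\sigma\xi_n\in\mathbb R^d$ for $n\le N$, with $a_n$ deterministic and $\xi_n$ independent standard Gaussians |
| (A2) | $\Lambda\ge2$ satisfies $\lvert a_n\rvert\le\Lambda$, $\Lambda^{-1}\le\sigma\le\Lambda$ and $\log N\le\Lambda$ |
| (A3) | $N\ge B$, where $B=\lceil\Lambda^{C(d)}\rceil$ |

### 3.1 Banks and stationarity

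Let $H$ be the convex hull of the tokens. A *bank* consists of prototypes $p_1,\dots,p_K\in H$ and masses $w_k\ge0$ summing to one. An *admissible temperature* is a symmetric matrix $T$ with spectrum in $[\Lambda^{-1},\Lambda]$. Define

$$
\kappa(z,p)=e^{-(z-p)^\top T^{-1}(z-p)},\qquad
F(z)=\sum_kw_k\kappa(z,p_k),\qquad
q_{nk}=\frac{w_k\kappa(z_n,p_k)}{F(z_n)} .
$$

Equal masses and scalar $T$ give the assignments of [1]. Balanced Sinkhorn assignments have the same form for suitable masses.

The *loss*, the *residual* and the *centroid map* of a bank are

$$
\mathcal E=-\frac1N\sum_n\log F(z_n),\qquad
D(p)=\frac1N\sum_n\frac{\kappa(z_n,p)}{F(z_n)},\qquad
m(p)=\frac1{ND(p)}\sum_n\frac{\kappa(z_n,p)}{F(z_n)}\,z_n .
$$

Direct differentiation gives

$$
\nabla D(p)=2D(p)T^{-1}(m(p)-p),\qquad
\nabla_{p_k}\mathcal E=-w_k\nabla D(p_k),\qquad
\partial_{w_k}\mathcal E=-D(p_k). \tag{1}
$$

**Definition 1.** A bank is *stationary* if $m(p_k)=p_k$ whenever $w_k>0$.

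Equivalently, $\sum_nq_{nk}(p_k-z_n)=0$ for all $k$. This says that the prototype gradient of the DDCL loss $\sum_{n,k}q_{nk}|z_n-p_k|^2$ vanishes when the assignments are held fixed. It forces prototypes of positive mass into $H$, so the restriction to $H$ loses nothing.

### 3.2 Scales

Set $R=\lceil\Lambda\rceil^{C_1}$ and

$$
\tau=R^{-18d^2},\quad \eta=\tau R^{-4},\quad X=R^5/\eta,\quad
\ell=X^2,\quad M=\ell^{2d+2},\quad S=XM^3 .
$$

Each is a power of $R$ whose exponent depends only on $d$. The estimates below hold once $R$ exceeds a constant depending on $d$, and the integer $C_1\ge8$ is chosen to ensure this. Then $C(d)$ is chosen so that $B\ge M^{14d+2}$. The letter $C$ denotes constants depending only on $d$.

### 3.3 The equilibrium map

The product $z\cdot\theta$ is extended bilinearly to $\mathbb C^d$, and $|\cdot|$ is the Hermitian norm. Let $\mathcal W$ be the class of functions $\varphi$ holomorphic near

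$$
\mathcal T=\{z\in\mathbb C^d:\ |\mathrm{Re}\,z|_\infty\le2R,\ |\mathrm{Im}\,z|\le1/R\}
$$

that satisfy $|\varphi|\le e^{R^4}$ on $\mathcal T$ and are real and at least $e^{-R^4}$ at its real points. Let $\mathcal G$ be the set of symmetric matrices with spectrum in $[1/R,R]$. For $\Gamma\in\mathcal G$, put

$$
f_{\varphi,\Gamma}(\theta)=\sum_n\varphi(z_n)\,(z_n-\Gamma\theta)\,e^{z_n\cdot\theta},
\qquad\theta\in\mathbb C^d .
$$

**Lemma 1 (Reduction).** *Suppose that $|z_n|\le R/(2\Lambda)$ for all $n$. Fix a bank and an admissible $T$, and let $\Gamma=T/2$. There is $\varphi\in\mathcal W$ such that, for every $p\in H$, the point $\theta=\Gamma^{-1}p$ satisfies $|\theta|\le R$ and*

$$
f_{\varphi,\Gamma}(\theta)=(m(p)-p)\sum_n\varphi(z_n)e^{z_n\cdot\theta}.
$$

*Proof.* The bound on $\theta$ follows from $\|\Gamma^{-1}\|\le2\Lambda$. Let $\theta_k=\Gamma^{-1}p_k$, let $\pi$ be the probability vector proportional to $w_ke^{-p_k^\top T^{-1}p_k}$, and set

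$$
\varphi(z)=\Big(\sum_k\pi_ke^{z\cdot\theta_k}\Big)^{-1}.
$$

Expanding the squares shows that $\kappa(z_n,p)/F(z_n)$ equals $\varphi(z_n)e^{z_n\cdot\theta}$ times a factor independent of $n$. This gives the identity.

On $\mathcal T$, each $z\cdot\theta_k$ has real part in $[-R^3,R^3]$ and imaginary part in $[-1,1]$. The sum defining $1/\varphi$ thus has real part at least $e^{-R^3}/2$ and modulus at most $e^{R^3}$. Hence $\varphi\in\mathcal W$. ∎

# Part II: Theoretical Guarantees

## 4. A Uniform Count of Equilibria

For $1\le j\le M$, write $\theta=x+iy$ and define

$$
U_j=\{|x|<X,\ |y|<jS\},\qquad \Sigma_j=\{|x|\le X,\ |y|=jS\}.
$$

Every point of $\partial U_j$ either has $|x|=X$ or lies in $\Sigma_j$. All these sets lie in the ball $|\theta|\le2M^5$. Lemmas 2 and 3 treat the first kind of boundary point, and Lemmas 4 and 5 treat the second.

### 4.1 Preliminary lemmas

For a real unit vector $u$, let $I(u)$ be the set of indices $n$ with $u\cdot z_n\ge\max_lu\cdot z_l-\eta$.

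**Lemma 2 (Extreme tokens are in general position).** *With probability at least $1-3/R$, the following hold.*

*(a) $|z_n|\le R/(2\Lambda)$ for all $n$.*

*(b) For every $u$, no token indexed by $I(u)$ lies within distance $\tau$ of the affine hull of at most $d$ other tokens indexed by $I(u)$.*

*Proof.* The probability that some $|\xi_n|$ exceeds $\sqrt R$ is at most $N2^{d/2}e^{-R/4}\le1/R$. Outside this event, (a) holds.

Let $\rho$ be the sum of the densities of the $N$ tokens, and define the deterministic set

$$
\mathcal S=\{z:\ |z|\le R,\ \rho(z)\le R^{4d+2}\}.
$$

*Step 1 (Extreme tokens lie in $\mathcal S$).* Partition space into cubes of diameter $R^{-4}$. At most $R^{6d}$ of them meet the ball of radius $2R$. A cube $Q$ with $\int_Q\rho\ge R$ contains no token with probability at most $e^{-R}$. With probability at least $1-1/R$, every such cube meeting the ball is therefore occupied.

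Assume this and (a), and let $n\in I(u)$. Let $Q$ be the cube containing $z_n+3R^{-4}u$. On $Q$,

$$
u\cdot z\ge u\cdot z_n+2R^{-4}>\max_lu\cdot z_l .
$$

So $Q$ is empty, and $\int_Q\rho<R$. Every $z\in Q$ is within $4R^{-4}$ of $z_n$. Since $\sigma\ge1/R$, the logarithm of each token density changes by at most $9/R\le1$ between these two points. Hence $\rho(z_n)\le eR/\mathrm{vol}(Q)\le R^{4d+2}$.

*Step 2 (Tokens in $\mathcal S$ are in general position).* The affine hull of $j\le d$ points lies in a hyperplane. Its $\tau$-neighbourhood meets $\mathcal S$ in volume at most $\tau(2R)^d$. Consider tuples of $j+1$ distinct tokens in $\mathcal S$, for $1\le j\le d$, whose first member is within $\tau$ of the affine hull of the rest. By independence, their expected number is at most

$$
\sum_{j=1}^d\big(R^{4d+2}(2R)^d\big)^{j+1}\tau\le dR^{(5d+3)(d+1)}\tau\le1/R .
$$

When no such tuple exists, Step 1 gives (b). ∎

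**Lemma 3 (No cancellation at large real part).** *On the event of Lemma 2, $|f_{\varphi,\Gamma}(\theta)|>e^{-\ell}$ for all $\varphi\in\mathcal W$, all $\Gamma\in\mathcal G$, and all $\theta=x+iy$ with $|x|=X$ and $|\theta|\le2M^5$.*

*Proof.* Put $u=x/X$, $I=I(u)$ and $p=\Gamma\theta$. Let $t=\max_nu\cdot z_n$, attained at $n_0$. Choose $J\subseteq I$ containing $n_0$ with $|J|=\min(|I|,d+1)$.

By Lemma 2(b), there are real affine functions $\lambda_n$, $n\in J$, with $|\nabla\lambda_n|\le1/\tau$ and $\lambda_n(z_l)=\delta_{nl}$ for $l\in J$. The affine function

$$
A(z)=u\cdot z-t-\sum_{n\in J}(u\cdot z_n-t)\lambda_n(z)
$$

vanishes at the affinely independent points $z_n$, $n\in J$. It also satisfies $|\nabla A-u|\le(d+1)\eta/\tau\le R^{-3}$, so it is not constant. Thus $|J|\le d$, and $J=I$. Moreover,

$$
|A(p)|\ge\mathrm{Re}\,A(p)=\nabla A\cdot(\Gamma x-z_{n_0})\ge X/R-X/R^2-2R\ge2 .
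$$

Set $\gamma_n=\varphi(z_n)e^{z_n\cdot\theta}$, $s=\sum_{n\in I}\gamma_n$ and $v=\sum_{n\in I}\gamma_n(z_n-p)$. Every affine function $L$ satisfies

$$
\sum_{n\in I}\gamma_nL(z_n)=sL(p)+\nabla L\cdot v .
$$

Taking $L=A$ gives $|s|\le|v|$. Taking $L=\lambda_{n_0}$ then gives

$$
|\gamma_{n_0}|\le|v|\big(1+|p-z_{n_0}|/\tau+1/\tau\big)\le e^R|v| .
$$

Therefore $|v|\ge e^{Xt-R^4-R}$. The tokens outside $I$ contribute at most $Ne^{R^4+R}e^{X(t-\eta)}$ to $f_{\varphi,\Gamma}(\theta)$. This is at most $|v|/2$, because $X\eta=R^5$ and $N\le e^R$. Since $t\ge-R$, it follows that $|f_{\varphi,\Gamma}(\theta)|\ge e^{-2RX}>e^{-\ell}$. ∎

**Lemma 4 (A small net of weightings).** *There is a deterministic set $\mathcal N$ of at most $\exp(3\ell^{2d+1})$ real polynomials, of degree at most $d\ell^2$, with the following properties on $[-R,R]^d$. Every $\varphi\in\mathcal W$ is uniformly within $e^{-\ell}$ of a member of $\mathcal N$. Every member takes values in $[e^{-R^4}/2,\,2e^{R^4}]$.*

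*Proof.* The product of the Bernstein ellipses of $[-R,R]$ with parameter $1+R^{-3}$ lies in $\mathcal T$. By Cauchy's estimate, the tensor Chebyshev coefficient of $\varphi$ with multi-index $\alpha$ has modulus at most $2^de^{R^4}(1+R^{-3})^{-|\alpha|_1}$. Discarding the terms with some $\alpha_i\ge\ell^2$ costs at most

$$
2^de^{R^4}\,d\,(2R^3)^d\,e^{-\ell^2/(2R^3)}\le e^{-2\ell}.
$$

Round the remaining $\ell^{2d}$ coefficients to multiples of $e^{-2\ell}$. The total error is at most $e^{-\ell}$, and each rounded coefficient takes at most $e^{3\ell}$ values. Let $\mathcal N$ consist of the polynomials obtained in this way. ∎

**Lemma 5 (Simultaneous near-zeros are unlikely).** *Fix $\varphi\in\mathcal N$, $\Gamma\in\mathcal G$ and $\theta_j\in\Sigma_j$ for $1\le j\le M$. With $\varepsilon=e^{-\ell+3RX}$,*

$$
\mathbb P\Big(\max_j|f_{\varphi,\Gamma}(\theta_j)|\le\varepsilon\Big)\le e^{-2dM(\ell-8RX)} .
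$$

*Proof.* Let $r=2dM$, and let $Y\in\mathbb R^r$ list the real and imaginary parts of the vectors $f_{\varphi,\Gamma}(\theta_j)$. Identify $\omega\in\mathbb R^r$ with $(\omega_j)\in(\mathbb C^d)^M$ so that $\langle\omega,Y\rangle=\sum_nh(z_n)$, where

$$
h=\varphi g,\qquad g(z)=\mathrm{Re}\sum_j\omega_j\cdot(z-\Gamma\theta_j)\,e^{z\cdot\theta_j}.
$$

In Steps 1 and 2, fix $n$ and suppose that $e^{4RX}\le|\omega|_\infty\le1/\varepsilon$.

*Step 1 (Large oscillation near $a_n$).* Write $z=a_n+v/X$ with $v\in[-1,1]^d$, and write $\theta_j=x_j+iy_j$. Then

$$
g=\mathrm{Re}\sum_ju_j(v)e^{iv\cdot y_j/X},\qquad
u_j(v)=(\alpha_j+\beta_j\cdot v)e^{v\cdot x_j/X},
$$

where $\alpha_j=e^{a_n\cdot\theta_j}\omega_j\cdot(a_n-\Gamma\theta_j)$ and $\beta_j=e^{a_n\cdot\theta_j}\omega_j/X$. The amplitude $b=\max_j(|\alpha_j|+|\beta_j|)$ lies in $[e^{2RX},e^{2\ell}]$. Since $|x_j|\le X$, every $u_j$ has $C^1$ norm at most $Cb$, and some $u_j$ has $L^2$ norm at least $b/C$.

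The frequencies $0,\pm y_1/X,\dots,\pm y_M/X$ are at mutual distance at least $S/X=M^3$. Integrating each oscillating term by parts once over the cube gives

$$
\Big|\int g\Big|\le\frac{Cb}{M^2},\qquad
\int g^2\ge\frac12\sum_j\int|u_j|^2-\frac{Cb^2}{M}\ge\frac{b^2}{C}.
$$

Also $\sup|g|\le CMb$. If $g$ had constant sign, then $\int g^2\le\sup|g|\,|\int g|\le Cb^2/M$, which is impossible for large $M$. So $g$ vanishes at one point of the cube and has modulus at least $b/C$ at another. As $\varphi\ge e^{-R^4}/2$, the oscillation of $h$ on the cube is at least $e^{RX}$.

*Step 2 (The phase is spread out).* Each exponent $v\cdot\theta_j/X$ has modulus at most $M^5$. Replace its exponential by the Taylor polynomial of degree $M^6$, with error at most $e^{-M^6}$. This yields a real polynomial $\tilde h(v)$ of degree at most $2M^6$ with $|h-\tilde h|\le1/10$ on the cube.

Let $G=\max_i\sup|\partial_i\tilde h|$, attained for the index $i$. Step 1 gives $G\ge e^{RX}/C$. Markov's polynomial inequality, $\sup|P'|\le(\deg P)^2\sup|P|$ on $[-1,1]$, bounds all second partial derivatives of $\tilde h$ by $4M^{12}G$. Hence there is a subcube of side $M^{-13}$ on which $G/2\le|\partial_i\tilde h|\le G$.

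Along each segment crossing this subcube in direction $i$, the function $\tilde h$ is monotone and changes by at least $GM^{-13}/2\ge20\pi$. Its slope varies by at most a factor of two. It therefore lies within $\pi/4$ of any prescribed angle, modulo $2\pi$, on at least a tenth of the segment.

The density of $z_n$ is at least $R^{-2d}$ on $a_n+[-1,1]^d/X$. For every angle $\vartheta$, it follows that

$$
\mathbb P\big(\cos(h(z_n)-\vartheta)\le0\big)\ge\tfrac1{10}R^{-2d}(XM^{13})^{-d}\ge M^{-14d}.
$$

Taking $\vartheta$ to be the argument of $\mathbb Ee^{ih(z_n)}$ gives $|\mathbb Ee^{ih(z_n)}|\le1-M^{-14d}$. By independence and $N\ge M^{14d+2}$,

$$
|\mathbb Ee^{i\langle\omega,Y\rangle}|\le e^{-M^2}. \tag{2}
$$

*Step 3 (Esseen's bound).* The function $s\mapsto\int_{-1}^1(1-|t|)e^{ist}\,dt$ is non-negative and is at least $1/2$ on $[-1,1]$. Apply it to each coordinate of $Y/\varepsilon$, multiply and take expectations. Together with (2), this gives

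$$
\mathbb P(|Y|_\infty\le\varepsilon)
\le(2\varepsilon)^r\int_{|\omega|_\infty\le1/\varepsilon}|\mathbb Ee^{i\langle\omega,Y\rangle}|\,d\omega
\le(4\varepsilon e^{4RX})^r+4^re^{-M^2}.
$$

The second term is at most the first, since $M\ge2d\ell$. Their sum is at most $e^{-r(\ell-8RX)}$. ∎

### 4.2 Main theorem

Three standard facts are used [19, 20]. Let $U\subset\mathbb C^d$ be bounded and open, and let $f,g$ be maps into $\mathbb C^d$ that are holomorphic near $\overline U$. Zeros and fibres are counted with multiplicity.

* **Rouché.** If $|f-g|<|f|$ on $\partial U$, then $f$ and $g$ have the same finite number of zeros in $U$.
* **Bézout.** A polynomial map $\mathbb C^d\to\mathbb C^d$ of degree at most $k$ has at most $k^d$ isolated zeros.
* **Fibre products.** If $|f|>r$ on $\partial U$ and $\chi$ is holomorphic on $U$, then $w\mapsto\prod_{\zeta\in U,\,f(\zeta)=w}\chi(\zeta)$ is holomorphic on $|w|<r$.

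**Theorem 1 (Uniform count of equilibria).** *With probability at least $1-1/\Lambda$, Lemma 2(a) and the following statement both hold. For every $\varphi\in\mathcal W$ and $\Gamma\in\mathcal G$, there is a set $\Xi\subset\mathbb R^d$ of at most $B$ points such that*

$$
\mathrm{dist}(\theta,\Xi)\le M^{6d+6}\big(2e^{\ell}|f_{\varphi,\Gamma}(\theta)|\big)^{1/B}
\qquad\text{for all real }\theta\text{ with }|\theta|\le R. \tag{3}
$$

*In particular, $f_{\varphi,\Gamma}$ has at most $B$ zeros in this ball.*

*Proof.* Work on the event of Lemma 2.

*Step 1 (Every map has a good boundary).* Suppose that for some $(\varphi,\Gamma)$, every $\Sigma_j$ contains a point $\theta_j$ with $|f_{\varphi,\Gamma}(\theta_j)|\le e^{-\ell}$.

Fix deterministic $e^{-\ell}$-nets in $\mathcal G$ and in each $\Sigma_j$. Replace $\Gamma$ and the $\theta_j$ by nearby net points, and replace $\varphi$ by its approximant in $\mathcal N$. Each value of the map changes by at most

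$$
e^{-\ell}Ne^{R^4+RX}R^{C}\le e^{-\ell+2RX}.
$$

The event of Lemma 5 thus occurs for some choice of net points.

There are at most $e^M$ choices for the pair $(\varphi,\Gamma)$. Each $\Sigma_j$ is the product of a $d$-dimensional ball and a $(d-1)$-dimensional sphere, so its net can be chosen with at most $e^{(2d-1)\ell+RX}$ points. The union of all the events from Lemma 5 has probability at most

$$
\exp\Big(M\big[1+(2d-1)\ell+RX-2d(\ell-8RX)\big]\Big)\le e^{-M}\le1/R .
$$

Combine this with Lemmas 2 and 3. With probability at least $1-4/R\ge1-1/\Lambda$, every $f=f_{\varphi,\Gamma}$ has a domain $U=U_j$ such that

$$
|f|>e^{-\ell}\quad\text{on }\partial U. \tag{4}
$$

*Step 2 (Counting).* On $\overline U$, one has $|z_n\cdot\theta|\le2RM^5$. Truncate each exponential in $f$ at degree $M^6-1$, with error at most $e^{-M^6}$. The resulting polynomial map has degree at most $M^6$ and differs from $f$ by less than $e^{-\ell}$ on $\overline U$. By (4), Rouché and Bézout, the zeros $\zeta_1,\dots,\zeta_\nu$ of $f$ in $U$ satisfy $\nu\le M^{6d}$. Set

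$$
\Xi=\{0,\mathrm{Re}\,\zeta_1,\dots,\mathrm{Re}\,\zeta_\nu\}.
$$

*Step 3 (Approximate zeros).* If $2e^\ell|f(\theta)|>1$, then (3) holds because $0\in\Xi$. Otherwise, Rouché's theorem shows that every fibre of $f$ in $U$ over $|w|<e^{-\ell}$ has $\nu$ points. One such fibre contains $\theta$, so $\nu\ge1$.

A uniform unit vector $v\in\mathbb C^d$ satisfies $\mathbb P(|v\cdot a|<s|a|)\le(d-1)s^2$ for $0<s\le1$. Hence some unit vector $v$ has $|v\cdot(\theta-\zeta_i)|\ge|\theta-\zeta_i|/(d\nu)$ for every $i$. Put $\Delta=4M^5$ and

$$
\Phi(w)=\prod_{\zeta\in U,\ f(\zeta)=w}v\cdot(\theta-\zeta).
$$

This function is holomorphic on $|w|<e^{-\ell}$, is bounded by $\Delta^\nu$, and vanishes at $w=f(\theta)$. The Schwarz lemma, applied to $\Phi-\Phi(0)$, gives $|\Phi(0)|\le2\Delta^\nu e^\ell|f(\theta)|$. Therefore

$$
\min_i|\theta-\zeta_i|\le d\nu\Delta\,\big(2e^\ell|f(\theta)|\big)^{1/\nu}.
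$$

Now (3) follows, since $\theta$ is real, $\nu\le B$, $d\nu\Delta\le M^{6d+6}$, and the quantity in parentheses is at most one. ∎

## 5. Collapse at Every Stationary Point

### 5.1 Preliminary lemma

Write $\bar w_k=w_kD(p_k)=N^{-1}\sum_nq_{nk}$ for the usage of prototype $k$. A *soft $k$-means step* replaces every $p_k$ by $m(p_k)$. An *EM step* also replaces $w$ by $\bar w$. The following descent inequality is classical [21].

**Lemma 6 (Descent).** *At fixed admissible $T$, either step lowers $\mathcal E$ by at least $\Lambda^{-1}\sum_k\bar w_k|m(p_k)-p_k|^2$. Every limit point of either iteration is stationary. Limit points of EM also satisfy $D(p_k)=1$ whenever $w_k>0$.*

*Proof.* Let primes denote updated values, and sum over $k$ with $w_k>0$. Jensen's inequality gives

$$
\begin{aligned}
\mathcal E-\mathcal E'
&\ge\frac1N\sum_{n,k}q_{nk}\log\frac{w_k'\kappa(z_n,p_k')}{w_k\kappa(z_n,p_k)}\\
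&=\sum_k\bar w_k\log\frac{w_k'}{w_k}+\sum_k\bar w_k\,(p_k'-p_k)^\top T^{-1}(p_k'-p_k).
\end{aligned}
$$

The first sum is zero for soft $k$-means. For EM it is at least $|\bar w-w|_1^2/2$, by Pinsker's inequality. Since $\mathcal E\ge0$, the decreases tend to zero. The claims about limit points follow by continuity and $D>0$. ∎

### 5.2 Main theorem

**Theorem 2 (Every stationary bank is small).** *With probability at least $1-1/\Lambda$, the following hold simultaneously for all $K$, all banks and all admissible temperatures.*

*(i) A stationary bank has at most $B=\lceil\Lambda^{C(d)}\rceil$ distinct prototypes of positive mass.*

*(ii) Every bank has a set $\Pi$ of at most $B$ points such that*

$$
\mathrm{dist}(p,\Pi)\le B\,|m(p)-p|^{1/B}\qquad\text{for all }p\in H .
$$

*Proof.* Work on the event of Theorem 1. Take $\varphi$, $\Gamma$ and $\theta$ from Lemma 1, and put $\Pi=\Gamma\Xi$. That lemma gives

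$$
2|f_{\varphi,\Gamma}(\theta)|\le2Ne^{R^4+R^2}|m(p)-p|\le e^\ell|m(p)-p| .
$$

By (3), $\mathrm{dist}(p,\Pi)\le RM^{6d+6}e^{2\ell/B}|m(p)-p|^{1/B}$. The prefactor is at most $B$, which proves (ii). In a stationary bank, every prototype of positive mass then lies in $\Pi$, which proves (i). ∎

**Corollary 1 (Gaussian mixture data).** *Let the tokens be independent copies of $a+\sigma\xi$, where $\sigma>0$, $\xi$ is standard Gaussian, and $a$ is an independent subgaussian vector. For large $N$, with probability at least $1-2/\log N$, every stationary bank at every temperature with spectrum in $[1/\log N,\log N]$ has at most $\lceil(\log N)^{C(d)}\rceil$ distinct prototypes of positive mass.*

*Proof.* Take $\Lambda=\log N$ and condition on the centres. For large $N$, they all have norm at most $\Lambda$ with probability at least $1-1/\log N$, and the remaining assumptions hold. ∎

This covers every finite Gaussian mixture with non-singular covariances.

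**Corollary 2 (Training forces collapse).** *On the event of Theorem 2, run soft $k$-means or EM from any bank, with initial loss $\mathcal E_0$. Every limit point has at most $B$ distinct prototypes of positive mass. Among the first $s$ iterates, there is one with*

$$
\sum_k\bar w_k\,\mathrm{dist}(p_k,\Pi)\le B\,(\Lambda\mathcal E_0/s)^{1/(2B)}
$$

*for some set $\Pi$ of at most $B$ points.*

*Proof.* The first claim combines Lemma 6 with Theorem 2(i). By Lemma 6, one of the first $s$ iterates has $\sum_k\bar w_k|m(p_k)-p_k|^2\le\Lambda\mathcal E_0/s$. Apply Theorem 2(ii) and Jensen's inequality. ∎

**Remark 1 (Noise is necessary).** Let $d=2$ and $T=I$. Place $N\ge3$ tokens at equally spaced angles $\alpha_n=2\pi n/N$ on the circle of radius $2$. Place $N$ prototypes of equal mass at the same angles on a circle of radius $r$. By symmetry, this bank is stationary when

$$
r=2\,\frac{\sum_n\cos\alpha_n\,e^{4r\cos\alpha_n}}{\sum_ne^{4r\cos\alpha_n}} .
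$$

The right side vanishes at $r=0$, has slope $4$ there, and is bounded by $2$. A positive solution therefore exists, giving $N$ distinct stationary prototypes.

**Remark 2 (Other weightings).** The functions $1$ and $e^{-z^\top T^{-1}z}$ belong to $\mathcal W$. Theorem 1 thus also bounds the number of fixed points of softmax attention with tied keys and values, and the number of critical points of a Gaussian kernel density estimate.

# Part III: Emergent Architecture

## 6. The Loss Landscape and the Limit of Growth

In this part the masses are learned and $T$ is fixed in advance. The loss extends to probability measures $\mu$ through $F_\mu(z)=\int\kappa(z,p)\,d\mu(p)$. A bank is *optimal* if it minimises this extended loss.

### 6.1 Preliminary lemma

**Lemma 7 (Lindsay's criterion [3]).** *The residual attains its maximum in $H$. If $\max D\le1$, the bank is optimal. If $D(p)>1$, moving a sufficiently small fraction of every mass to $p$ strictly lowers the loss.*

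*Proof.* The function $D$ is positive and vanishes at infinity. By (1), its maximisers satisfy $p=m(p)\in H$. Jensen's inequality gives $\mathcal E-\mathcal E(\mu)\le\log\int D\,d\mu$ for every $\mu$. Finally, the derivative of the loss along the stated mass transfer is $1-D(p)$. ∎

### 6.2 Main theorems

**Theorem 3 (No spurious valleys).** *On the event of Theorem 2, consider $\mathcal E$ on the compact space of banks with $K$ labelled prototypes.*

*(i) If $K>B$, every connected component of every sublevel set $\{\mathcal E\le t\}$ contains an optimal bank.*

*(ii) If $K\ge2B$, every sublevel set is connected.*

*Proof.* Two kinds of continuous move leave $F$, and hence the loss, unchanged. One relocates a prototype of zero mass. The other transfers mass between coincident prototypes.

(i) A component is compact, so it contains a bank minimising $\mathcal E$ on that component. This bank is stationary. Otherwise, by (1), moving some $p_k$ slightly toward $m(p_k)\in H$ would lower the loss along a path in the component.

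By Theorem 2, the bank uses at most $B$ distinct locations. Merge coincident prototypes to free one slot, and move the free prototype to a maximiser of $D$. The resulting bank still minimises the loss on the component. Lemma 7 now forces $\max D\le1$, so the bank is optimal.

(ii) Take two components and the optimal banks found in (i). Using the two moves, put all the mass of the first bank in the first $B$ slots and all the mass of the second in the last $B$ slots. Relocate the zero-mass prototypes so that the two banks have the same list of positions. The loss is convex in the masses, so the segment between the banks stays in the sublevel set. The two components coincide. ∎

The next procedure is the prototype-level counterpart of the growth loop in [1]. Its growth step is the classical residual step of [3].

> **Algorithm (train, prune, grow).** Start from any bank and repeat:
>
> 1. **Train.** Run EM and replace the bank by any limit point.
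> 2. **Prune.** Delete prototypes of zero mass and merge coincident ones.
> 3. **Grow.** Let $p^*$ maximise $D$. If $D(p^*)\le1$, stop. Otherwise add $p^*$ by a mass transfer that strictly lowers the loss.

**Theorem 4 (A unique minimal bank, reached at small size).** *With probability at least $1-1/\Lambda$, the following hold for every initial bank.*

*(i) After the first pruning, the bank never has more than $B+1$ prototypes.*

*(ii) The algorithm stops after finitely many growth steps, at an optimal bank.*

*(iii) Up to relabelling, the output is independent of the initialisation. No bank with fewer prototypes attains its loss.*

*Proof.* (i) Training produces a stationary bank by Lemma 6. By Theorem 2, pruning leaves at most $B$ prototypes. Growth adds one.

(ii) By Lemma 6 and (1), a pruned bank of size $K'\le B$ is a critical point of $\mathcal E$ on the affine space $\sum_kw_k=1$. The loss is real-analytic near the compact set of banks of that size. A real-analytic function has finitely many critical values on any compact subset of its domain [22]. Only finitely many losses can therefore occur after pruning. They strictly decrease from one round to the next, so the algorithm stops. Its output is optimal by Lemma 7.

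(iii) Wang [8, Theorem 1] proves that, for every $N$ and $d$, the Gaussian location NPMLE is unique for Lebesgue-almost every data set. A linear change of variables gives the same statement for fixed $T$. The tokens have a joint density, so almost surely all optimal banks define the same measure $\sum_kw_k\delta_{p_k}$. The pruned output lists each atom of that measure exactly once. ∎

**Remark 3 (What is and is not claimed).** Theorem 3 allows non-strict local minima at which plain EM can stop. It shows that no loss barrier separates them from the optimum. Theorem 4 uses exact limits and exact maximisation of $D$, and it asserts no running-time bound.

## 7. Discussion

### 7.1 What this paper establishes and why it matters

Self-regularisation has mainly been studied as a property of the maximum likelihood solution. Theorem 2 shows that the centroid equation alone is enough to produce it. The size bound therefore applies wherever training becomes stationary, even if the masses are never optimised.

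This bears on the two aims of [1] in different ways. A layer can determine its own size, and residual-driven growth reaches a unique minimal bank. However, more than $B$ prototypes of equal mass cannot remain distinct at any stationary point. Keeping them apart requires a change in the stationarity equation, such as an explicit repulsion term.

### 7.2 Open directions

The optimal exponent for arbitrary stationary banks remains to be determined. Some growth with $N$ is unavoidable, since order $\log N$ is needed already on the line [4]. The bound here is polynomial in $1/\sigma$ and in the inverse failure probability, and it is natural to ask whether both dependences can be made polylogarithmic. Gradients through the assignments and nonlinear encoders would each require a replacement for Lemma 3.

## 8. Conclusions

On noisy tokens in fixed dimension, a soft prototype layer retains only polylogarithmically many distinct prototypes at every stationary point, however many it is given. With learned masses, a bank of that order of size also has connected sublevel sets and suffices for growth to reach the unique minimal optimum from every starting point.
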